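# Selective Broadcasting for Causal Inference with Hidden Variables

Claude

*Autonomous unpublished manuscript*

The inflation technique separates classical from nonclassical common causes by broadcasting a hidden variable to several copies of one child. It is known to be complete when every edge may be broadcast. We determine what it detects when only a prescribed set of edges may be broadcast, for causal structures with finite outcomes and parentless hidden variables, treating observed parents as settings. A distribution passes all such tests exactly when, given independent classical variables, it factorizes over the strongly connected components of an explicit digraph, with each factor passing the tests of its own component. Consequently, in any ordering of the observed variables, no hidden variable needs to be broadcast to its first child. Hybrid inflation is also complete for networks that mix classical sources with sources limited only by no-signalling and independence.

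For structures without edges between observed variables, we give a necessary and sufficient graphical criterion for completeness at all outcome cardinalities. The broadcasting pattern of the Spiral inflation of the Triangle scenario fails it. Quantum theory cannot exploit this failure: if each source is $k$-extendible on all but one of its outputs, the distribution is classical up to an error polynomially small in $k$, uniformly over finite Hilbert space dimensions.

## I. INTRODUCTION

A causal explanation with hidden variables can be refuted by showing that copies of its mechanisms, wired together in a new way, would behave inconsistently. This is the inflation technique of Wolfe, Spekkens and Fritz [1]. Some rewirings send one hidden variable to several copies of the same child. Classical variables permit this broadcasting and general quantum systems do not, which is why inflation can witness nonclassicality. In their conclusions, the authors of Ref. [1] ask which features of a causal structure are revealed by different choices of duplication. We answer this question for the duplication of edges.

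The two extreme choices are familiar. With unrestricted broadcasting, inflation rejects every nonclassical distribution, as proved by Navascués and Wolfe [2]. Without broadcasting, it gives the constraints of no-signalling and independence, which hold in all generalized probabilistic theories [3–5]. In the bipartite Bell scenario, broadcasting to one party suffices [6, 7]. Inflations that broadcast only some sources are used to certify full network nonlocality [8, 9], where they have served as sufficient tests. I know of no earlier result identifying the limit of the intermediate choices in general networks. The convergence results for operator-based quantum inflation [10–12] concern different hierarchies.

Theorem 1 identifies this limit for every set of broadcast edges, when outcomes are finite and hidden variables have no parents. It contains the convergence theorem of Ref. [2] and proves the completeness of the hybrid method. Theorem 2 classifies the choices that are complete at all outcome cardinalities, for structures with no edges between observed variables. The obstruction is a directed cycle of unbroadcast edges, and it is present in the main example of Ref. [1].

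Theorem 3 shows that quantum sources which are highly extendible on all but one output behave almost classically, even when they form such a cycle. This bounds the activation of nonlocality found by Navascués and Vértesi [13].

## II. NOTATION AND DEFINITIONS

A causal structure $G$ is a finite directed acyclic graph with observed nodes $V$, called **parties**, and latent nodes $S$, called **sources**. Sources have no parents and at least one child. We write $\mathsf{Pa}(v)$ for the latent parents of $v$, and $\mathsf{Ch}(s)$ for the children of $s$. Adding private sources if necessary, every party of $G$ has a latent parent. The set $\mathcal O$ of joint outcomes $a=(a_v)_{v\in V}$ is finite. If no edge joins two parties, $G$ is a **correlation scenario** [14].

We treat the values $x_v(a)$ of the observed parents of $v$ as a **setting** for $v$, as in Ref. [10]. This leaves a **network** $N$: a bipartite graph from sources to parties, with a finite set of settings for each party. A **box** $q(a|x)$ on $N$ produces the distribution $P(a)=q(a|x(a))$. The **classical set** $\mathcal C(G)$ consists of the distributions

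$$P(a)=\sum_\lambda\prod_{s}p_s(\lambda_s)\prod_v p_v\big(a_v\,\big|\,x_v(a),\lambda_{\mathsf{Pa}(v)}\big).$$

This set is compact, and allowing infinite latent alphabets does not enlarge it [15].

An **inflation** $H$ of a network consists of copies of parties and sources. Each copy of $v$ carries a setting and has exactly one parent of each type $s\in\mathsf{Pa}(v)$. A **sub-inflation** is a set of party copies together with their parents. An **embedding** is an injective map preserving types, settings and parents. We write $N_x$ for $N$ with settings $x$, and $H\sqcup H'$ for a union with no shared nodes.

Fix a set $R$ of edges of $N$, called **rigid**. All other edges may be broadcast. An inflation is **admissible** if, for every $(s,v)\in R$, each copy of $s$ has at most one child of type $v$. A **consistent family** assigns an outcome distribution $Q_H$ to every finite admissible $H$, such that:

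- **(C1)** for every embedding $H\to H'$, the corresponding marginal of $Q_{H'}$ is $Q_H$;
- **(C2)** $Q_{H\sqcup H'}=Q_H\otimes Q_{H'}$.

Let $\mathcal B(N,R)$ be the set of boxes $q(a|x)=Q_{N_x}(a)$ of consistent families, and let $\mathcal I(G,R)$ be the set of distributions they produce. For correlation scenarios, these conditions are Steps 1–3 of Ref. [1], imposed on all admissible inflations. When every edge is rigid, they define the **NSI boxes**, those obeying no-signalling and independence [4, 5].

The **linear test** on a finite admissible $H$ asks for a single distribution on $H$ with two properties. Every isomorphism between sub-inflations must preserve their marginals. Also, sub-inflations of the following forms must satisfy

$$Q_{N_{x(a)}}(a)=P(a),\qquad Q_{N_{x(a)}\sqcup N_{x(a')}}(a,a')=P(a)P(a').\tag{1}$$

By linear programming duality, a failed test gives an inequality of degree at most two that holds on $\mathcal I(G,R)$ and is violated by $P$.

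We say that $v$ **owns** $s$ if $(s,v)\in R$, and we use the same word for a party copy and its parent. The **ownership digraph** $\Gamma_R$ has vertex set $V$, with an arrow $u\to v$ whenever $u\ne v$ and $u$ owns a parent of $v$.

For a strongly connected component $K$ of $\Gamma_R$, the **core** $N_K$ is the network formed by the parties of $K$ and the sources they own, with the inherited rigid edges $R_K$. A core with one party may have no sources.

## III. THE LIMIT OF INFLATION UNDER SELECTIVE BROADCASTING

An example shows why cycles of $\Gamma_R$ matter. In the Triangle scenario, $A$ has parents $X,Y$, while $B$ has $Y,Z$ and $C$ has $X,Z$. The Spiral inflation [1, Fig. 3] broadcasts $X$ to $A$, $Y$ to $B$, and $Z$ to $C$. It is admissible for

$$R_{\rm sp}=\{(X,C),(Y,A),(Z,B)\},$$

whose ownership digraph is the cycle $A\to B\to C\to A$.

In any admissible inflation, a party copy lies in at most one complete copy of the triangle. For instance, a copy of $A$ has one $X$ parent, which has at most one $C$ child, whose $Z$ parent has at most one $B$ child.

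Now let each source copy carry an independent uniform bit. Each party reports the bits of its parents and one further bit. On each complete triangle, choose the further bits uniformly subject to

$$a\oplus b\oplus c=\lambda_X\lambda_Y\lambda_Z.\tag{2}$$

Do this independently on different triangles, and give all remaining parties independent uniform bits. Deleting a party from a triangle leaves two independent uniform bits, so this family is consistent. Yet its distribution is nonclassical, as shown in Sec. V. No inflation with the Spiral pattern detects it, whatever its size.

In general, all nonclassicality that survives the tests is confined to strongly connected components.

**Theorem 1.** *Let $G$ have finite outcomes and parentless sources, and let $R$ be any set of latent edges. The following are equivalent for a distribution $P$.*

*(a) $P\in\mathcal I(G,R)$.*

*(b) $P$ passes the linear test on every finite admissible inflation.*

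*(c) There are independent variables $\lambda_s$, each with at most $|\mathcal O|+1$ values, such that*

$$P(a)=\sum_\lambda\prod_{s\in S}p_s(\lambda_s)\prod_K q_K\Big(a_K\,\Big|\,\big(x_v(a),\lambda_{\mathsf{Pa}(v)}\big)_{v\in K}\Big).\tag{3}$$

*Here $K$ ranges over the strongly connected components of $\Gamma_R$, and $q_K\in\mathcal B(N_K,R_K)$, with the settings of each party enlarged as displayed.*

Clearly (a) implies (b). Given (c) and an admissible $H$, sample a value of $\lambda_s$ independently for each source copy. The party copies with types in $K$ form an admissible inflation of $N_K$, once their parents outside the core are deleted and the sampled values are added to their settings. Generate their outcomes from a consistent family for $q_K$, independently for different $K$. This construction satisfies (C1) and (C2), so (c) implies (a).

We prove that (b) implies (c) in four steps.

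### Step 1: Build a reference inflation

List the finite admissible inflations, up to isomorphism, as $H_1,H_2,\dots$. Solve the linear test on $H_1\sqcup\dots\sqcup H_j$, and pass to a subsequence along which the marginal on every $H_i$ converges. The limits satisfy (C1) and Eq. (1). By Kolmogorov's extension theorem, they define a law on every countable admissible inflation, and embeddings preserve these laws.

Call a source of a finite admissible inflation $T$ **inner** if some party of $T$ owns it, and **outer** otherwise. Start with a **pool** of source copies $(s,i)$, for $s\in S$ and $i=1,2,\dots$. We enlarge it in stages. At each stage, consider every triple $(T,\varphi,i)$ not used before, where

- $T$ is one of the $H_j$;
- $\varphi$ is a type-preserving injection of the outer sources of $T$ into the sources present at the start of the stage;
- $i\in\{0,1,2,\dots\}$.

For each triple add a **block**: fresh copies of the parties and inner sources of $T$, attached to existing sources through $\varphi$. Let $\Omega$ be the union of all stages. It is countable.

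A rigid edge of $\Omega$ always joins a source to a party of the block that created that source. Hence $\Omega$ is admissible, and none of its parties owns a pool source.

Say that a finite admissible $H$ is **on the pool** if its sources are pool sources and its parties are new. Then $\Omega\cup H$ is admissible. Let $\omega$ denote the outcomes of $\Omega$, and let $Q^\omega_H$ be the conditional law of the outcomes of $H$ given $\omega$.

### Step 2: Condition on the reference inflation

**Lemma 1.** *For almost every $\omega$, the following hold for all inflations on the pool.*

*(i) The laws $Q_H^\omega$ satisfy (C1) for embeddings that fix the sources.*

*(ii) If the parties of $H$ are partitioned into $T$ and $U$, and no party of $T$ owns a parent of a party of $U$, then $Q^\omega_H=Q^\omega_T\otimes Q^\omega_U$.*

*Proof.* There are countably many assertions, so it suffices to prove each almost surely. For (i), extend the embedding by the identity on $\Omega$.

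For (ii), we construct an embedding $\iota:\Omega\cup T\to\Omega$. Identify $T$ with its representative in the list, and let $\varphi_0$ be the inclusion of its outer sources in the pool.

1. Send the parties and inner sources of $T$ to those of the block $(T,\varphi_0,0)$.
2. Fix every other pool source.
3. By recursion on the stages, send each block $(T',\varphi,i)$ to the block $(T',\iota\circ\varphi,i+1)$.

This map preserves types, settings and parents. It is injective by induction on the stages: distinct blocks have distinct images, and the shift of $i$ keeps these images away from $(T,\varphi_0,0)$.

No source of $U$ is inner for $T$, so $\iota$ fixes all sources of $U$. It therefore extends, by the identity on $U$, to an embedding $\Omega\cup T\cup U\to\Omega\cup U$.

Let $f$ be a function of the outcomes of $U$. Conditioning below is on the outcomes of the indicated parties. Since $\iota$ preserves laws and $\iota(\Omega\cup T)\subseteq\Omega$,

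$$\big\|\mathbb E[f\,|\,\Omega\cup T]\big\|_2=\big\|\mathbb E[f\,|\,\iota(\Omega\cup T)]\big\|_2\le\big\|\mathbb E[f\,|\,\Omega]\big\|_2 .$$

But $\mathbb E[f|\Omega]$ is an orthogonal projection of $\mathbb E[f|\Omega\cup T]$. The two are therefore equal, which is the required conditional independence. ∎

The last argument is the contraction lemma of exchangeability theory [16, Lemma 1.3].

For $\lambda\in\{1,2,\dots\}^S$, let $M_\lambda(\cdot|x)$ be the law $Q^\omega_H$ when $H$ is a copy of $N_x$ on the sources $(s,\lambda_s)$. Almost surely, for every $W\subseteq V$:

- **(M1)** the marginal of $M_\lambda(\cdot|x)$ on $W$ depends only on $x_W$ and $\lambda_{\mathsf{Pa}(W)}$;
- **(M2)** this marginal factorizes over the strongly connected components of the induced digraph $\Gamma_R[W]$.

Property (M1) follows from Lemma 1(i). For (M2), repeatedly apply Lemma 1(ii) with $T$ a component that has no arrow to the remaining ones.

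Type-preserving permutations of the pool extend to automorphisms of $\Omega$. The law of the array $(M_\lambda)$ is thus invariant under separate permutations of the values of each coordinate $\lambda_s$.

### Step 3: Read copy indices as classical variables

This step follows the idea of Ref. [2]. Write $[n]=\{1,\dots,n\}$. For an array of boxes $m=(m_\lambda)$, put

$$P_n[m](a)=n^{-|S|}\sum_{\lambda\in[n]^S}m_\lambda(a|x(a)).$$

By Eq. (1), each term $M_\lambda(a|x(a))$ has mean $P(a)$. If $\lambda$ and $\lambda'$ differ in every coordinate, Lemma 1(ii) and Eq. (1) show that the product of their terms has mean $P(a)^2$. The other pairs form a fraction at most $|S|/n$ of all pairs. Hence

$$\mathbb E\,\big\|P_n[M]-P\big\|_2^2\le |\mathcal O||S|/n.\tag{4}$$

Fix $n$. Choose $m$ in the topological support of the law of $(M_\lambda)_{\lambda\in[n]^S}$, with $\|P_n[m]-P\|_2^2\le|\mathcal O||S|/n$. Since (M1) and (M2) are closed conditions, $m$ satisfies both.

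### Step 4: Construct consistent families on the cores

We must show that the factors of $m$ belong to $\mathcal B(N_K,R_K)$. Two copies of an owner may now have the same value of $\lambda_s$, yet they cannot share a pool source. We therefore need many pool sources representing each value.

Fix $r\geq1$ and relabel the pool indices by pairs $(\ell,j)$, with $\ell\in[n]$ and $j\ge1$. Call a tuple $(j_s)_{s\in S}$ *good* if

$$\big\|M_{(\lambda_s,j_s)_{s}}-m_\lambda\big\|_\infty<1/r\quad\text{for all }\lambda\in[n]^S.$$

By symmetry and the choice of $m$, every tuple is good with the same probability $\theta>0$. For every $L$, the good tuples thus have density at least $\theta$ in $[L]^S$ with positive probability.

A theorem of Erdős [17] states that, for $L$ large in terms of $\theta,r,d$, every subset of $[L]^d$ of density at least $\theta$ contains a product of $d$ sets of size $r$. We obtain an outcome $\omega_r$ satisfying Lemma 1, and distinct pool sources $\sigma(s,\ell,j)$ for $\ell\in[n]$ and $j\in[r]$, with this property:

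> (∗) For all $\lambda\in[n]^S$ and $(j_s)\in[r]^S$, the box given $\omega_r$ on the sources $\sigma(s,\lambda_s,j_s)$ is within $1/r$ of $m_\lambda$.

Let $H$ be a finite admissible inflation of $N_K$, with at most $r$ source copies. Choose a uniformly random injection $j$ from its source copies to $[r]$. Define an inflation $\widehat H$ on the pool as follows. A copy of $v$ with enlarged setting $(x,(\ell_s)_{s\in\mathsf{Pa}(v)})$ receives the setting $x$. Its parent of type $s$ is

- $\sigma(s,\ell_s,j(c))$, if $s$ belongs to the core and $c$ is its parent of that type in $H$;
- $\sigma(s,\ell_s,1)$, if $s$ does not belong to the core.

Every source owned by a member of $K$ belongs to the core, and $j$ is injective. Hence $\widehat H$ is admissible. Put

$$Q_H^{K,r}=\mathbb E_j\,Q^{\omega_r}_{\widehat H}.$$

A restriction of a uniform injection is uniform, so Lemma 1(i) gives (C1). For $H\sqcup H'$, the inflations $\widehat H$ and $\widehat H'$ share only sources that none of their parties owns. Their joint law therefore factorizes for each $j$, by Lemma 1(ii). The restrictions of $j$ to $H$ and $H'$ are independent up to an error $O(1/r)$ in total variation, for fixed $H,H'$.

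Let $r\to\infty$ along a subsequence on which all $Q_H^{K,r}$ converge. The limits are consistent families. By (∗), the box of the family for $K$, at the settings $(x_v,\lambda_{\mathsf{Pa}(v)})_{v\in K}$, is the marginal of $m_\lambda(\cdot|x)$ on $K$. By (M2), $P_n[m]$ has the form (3), with each $\lambda_s$ uniform on $[n]$.

Finally, Eq. (3) expresses a vector of $\mathbb R^{\mathcal O}$ as an average over any one $\lambda_s$. As in Ref. [15], Carathéodory's theorem reduces each $\lambda_s$ in turn to at most $|\mathcal O|+1$ values, without changing this vector. Discarding or repeating settings preserves consistency. For fixed setting sets, the consistent families form a closed subset of a product of simplices, and so a compact set. The vectors of the form (3) therefore form a compact set. Letting $n\to\infty$ proves (c). ∎

## IV. EXAMPLES OF BROADCASTING PATTERNS AND THE MODELS THEY CHARACTERIZE

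Independent local responses always define a consistent family, so $\mathcal C(G)\subseteq\mathcal I(G,R)$. If all components are single parties, Eq. (3) is itself a classical model.

**Corollary 1.1.** *If $\Gamma_R$ has no directed cycle, then $\mathcal I(G,R)=\mathcal C(G)$. In particular, for any ordering of the parties, inflation remains complete when no source is ever broadcast to its first child.*

The case $R=\emptyset$ is the convergence theorem of Ref. [2].

Next, suppose that only the sources in a set $S_0$ are assumed classical. Let $N'$ be the network with these sources deleted.

**Corollary 1.2.** *Let $R$ consist of all edges leaving $S\setminus S_0$. Then $P$ passes every admissible linear test if and only if*

$$P(a)=\sum_\lambda\prod_{s\in S_0}p_s(\lambda_s)\;q\Big(a\,\Big|\,\big(x_v(a),\lambda_{\mathsf{Pa}(v)\cap S_0}\big)_{v\in V}\Big)$$

*for finite variables $\lambda_s$ and an NSI box $q$ on $N'$.*

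*Proof.* Start from Eq. (3). All core sources belong to $N'$. Apply the construction used for (c)⇒(a) to inflations of $N'$, sampling $\lambda_s$ only for $s\notin S_0$ and reading the other values from the settings. This gives $q$. Conversely, sampling the copies of $S_0$ and then using a consistent family for $q$ gives a consistent family on $N$. ∎

A distribution is fully network nonlocal if it has no model in which even one source is classical [8]. When the other sources are limited only by NSI, Corollary 1.2 shows that hybrid inflation certifies every such distribution, with one inequality of degree at most two per source.

The limit of the Spiral pattern has an explicit description.

**Corollary 1.3.** *A Triangle distribution belongs to $\mathcal I(G,R_{\rm sp})$ if and only if $P=\mathbb E_\lambda\, m_\lambda$ for independent finite variables $\lambda_X,\lambda_Y,\lambda_Z$, where under each $m_\lambda$:*

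1. *the law of each outcome depends only on the values of that party's parents;*
2. *the three outcomes are pairwise independent.*

*Proof.* No pair of parties is strongly connected in its induced digraph. By (M1), (M2) and Eq. (4), $P$ is therefore a limit of such mixtures. These mixtures form a compact set, by the Carathéodory argument of Step 4.

Conversely, sample values for all source copies of an admissible inflation. Its complete triangles have disjoint sets of parties. Use $m_\lambda$ independently on each of them, and the one-party laws independently on all other parties. Pairwise independence gives (C1), and (C2) is immediate. ∎

Requiring mutual independence in condition 2 gives exactly the classical set. Thus the Spiral pattern misses precisely the difference between pairwise and mutual independence.

## V. FAILURE OF CYCLIC BROADCASTING PATTERNS

Some cycles are harmless, because one party may see enough to simulate all the others. In a correlation scenario, call the inclusion-maximal sets among the $\mathsf{Ch}(s)$ **facets**. A party $v$ **dominates** a set $W$ if every facet that meets $W$ contains $v$.

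**Theorem 2.** *For a correlation scenario $G$ and a set $R$ of edges, the following are equivalent.*

*(a) $\mathcal I(G,R)=\mathcal C(G)$ for all finite outcome sets.*

*(b) For some finite $b$, the same equality holds for all finite outcome sets when admissibility is relaxed to allow $b$ children along each rigid edge.*

*(c) Every nonempty $W\subseteq V$ for which $\Gamma_R[W]$ is strongly connected is dominated by one of its members.*

*Proof.* Taking $b=1$ shows that (a) implies (b).

**(c) implies (a).** In each strongly connected component $K$, choose a dominating party $v$ and put $K_v=K$. Repeat on the components of $\Gamma_R[K\setminus\{v\}]$. Each party $v$ thereby receives a set $K_v$ that it dominates, and $K_w\subseteq K_v$ whenever $w\in K_v$.

Let $P\in\mathcal I(G,R)$ and take $m$ from Step 3. Repeated use of (M2) gives

$$m_\lambda(a)=\prod_v m_\lambda\big(a_v\,\big|\,a_{K_v\setminus\{v\}}\big),$$

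with a fixed convention for conditioning on null events. By (M1), the factor for $v$ depends on $\lambda$ only through $\lambda_{\mathsf{Pa}(K_v)}$.

Choose one source for each facet. Store $\lambda_s$ in the source of a facet containing $\mathsf{Ch}(s)$. For each party $w$, store an independent random seed in the source of a facet containing $w$.

By domination, $v$ sees $\lambda_{\mathsf{Pa}(w)}$ and the seed of $w$ for every $w\in K_v$. It can therefore sample all outcomes in $K_v$ from the displayed factors, working upward from the smallest sets and using the seed of $w$ for $a_w$. All parties that compute $a_w$ obtain the same value. Hence $P_n[m]$ is classical, and so is its limit $P$.

**(b) implies (c).** Suppose that $W$ violates (c), and fix any $b$. Let $F_1,\dots,F_d$ be the facets meeting $W$, with $F_j=\mathsf{Ch}(s_j)$. Every member of $W$ lies outside at least one $F_j$. We combine a parity box [18] with Fritz's device of having parties report source values [14].

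Let $s_j$ carry a uniform value $t_j\in[L]$, reported by all its children. Each $w\in W$ also reports a sign $\epsilon_w$, with

$$\Pr(\epsilon\,|\,t)=2^{-|W|}\Big(1+\eta f(t)\prod_{w\in W}\epsilon_w\Big).\tag{5}$$

Here $\eta=1/(4D)$ and $D=|W|\,b^{|W|-1}$. The integer $L$ and the function $f:[L]^d\to\{\pm1\}$ are chosen below.

*The distribution has a consistent family.* In an allowed inflation $H$, a **$W$-copy** is a sub-inflation isomorphic to that of $W$ in $N$. If $u\to v$, a given copy of $v$ leaves at most $b$ choices for the copy of $u$ in the same $W$-copy. By strong connectivity, each party lies in at most $b^{|W|-1}$ $W$-copies. So each $W$-copy shares a party with at most $D$ others.

Sample the values of all source copies independently. For a $W$-copy $C$, let $t_C$ be the values of its sources and put $\chi_C=\eta f(t_C)\prod_{w\in C}\epsilon_w$. For a set $\mathcal U$ of $W$-copies define

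$$\Xi(\mathcal U)=\sum_{\mathcal A}\ \prod_{C\in\mathcal A}\chi_C ,$$

summing over subsets $\mathcal A\subseteq\mathcal U$ whose members have pairwise disjoint parties.

We claim that $\Xi(\mathcal U)\ge(1-2\eta)\,\Xi(\mathcal U\setminus\{C\})>0$ for $C\in\mathcal U$. This is the usual local lemma induction [19], starting from $\Xi(\emptyset)=1$. If $\mathcal U'$ consists of the members of $\mathcal U$ sharing no party with $C$, then

$$\Xi(\mathcal U)=\Xi(\mathcal U\setminus\{C\})+\chi_C\,\Xi(\mathcal U').$$

By induction, $0<\Xi(\mathcal U')\le(1-2\eta)^{-D}\,\Xi(\mathcal U\setminus\{C\})\le2\,\Xi(\mathcal U\setminus\{C\})$, which proves the claim.

Give the signs the density $\Xi(\text{all }W\text{-copies})$ relative to the uniform law. Averaging over one party's sign removes exactly the terms involving that party. This proves normalization and (C1). Every $W$-copy is connected, so (C2) holds as well. On $N$ we recover Eq. (5).

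*The distribution is nonclassical.* Suppose it has a classical model. We may take deterministic responses and one finite latent variable $\mu_F$, of full support, for each facet $F$. If $F\ne F_j$, some party of $F_j$ lies outside $F$ and reports $t_j$. Changing $\mu_F$ therefore cannot change $t_j$. Thus $t_j$ is a function of $\mu_{F_j}$ alone.

For every $j$ and every $\ell\in[L]$, draw an independent sample of $\mu_{F_j}$ conditioned on $t_j=\ell$. Draw the other latent variables once. Selecting among these samples with an independent uniform $t$ reproduces the model. Once the samples are fixed, each $\epsilon_w$ is a function $g_w(t)$ that ignores at least one coordinate. By Eq. (5), some such functions satisfy

$$\mathbb E_t\Big[f(t)\prod_{w}g_w(t)\Big]\ge\eta.\tag{6}$$

Grouping factors by an ignored coordinate shows that there are at most $2^{dL^{d-1}}$ possible products $\prod_w g_w$. For uniformly random $f$, Hoeffding's inequality bounds the probability of Eq. (6) by $e^{-\eta^2L^d/2}$ for each product. If $L\ge2d/\eta^2$, some $f$ violates Eq. (6) for all of them. For this $f$ there is no classical model. ∎

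For $b=1$ the counterexample can be made explicit. The $W$-copies are then disjoint, so $\Xi=\prod_C(1+\chi_C)$ and $\eta=1$ is allowed. Take $t_j\in\{0,1\}$ and $f(t)=(-1)^{t_1\cdots t_d}$. The product of $f(t)$ over all $t$ is $-1$, while that of each $g_w(t)$ is $+1$, so Eq. (6) fails. This includes the example in Eq. (2).

Condition (c) can be checked in polynomial time by running the recursion that defines the sets $K_v$. If it gets stuck, it has found a violating set. If it finishes, any strongly connected $W$ is dominated by the first of its members to be removed.

In the Triangle scenario, (c) is equivalent to acyclicity. Exactly 25 of the 64 patterns are therefore complete: the 27 with no source rigid on both edges, minus the two spirals. When all edges are rigid, Theorem 2 classifies the correlation scenarios in which NSI forces classicality. That case is closely related to the classification questions of Refs. [3, 20].

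## VI. ONE-SIDED BROADCASTING OF QUANTUM SOURCES

In a quantum model, each source prepares a finite-dimensional state with one tensor factor, or **leg**, per child. Each party measures its incoming legs jointly, according to its setting.

A state is **$k$-extendible on a set of legs** if it has an extension with $k$ copies of each of those legs, invariant under permuting the copies of any one leg. Such sources can physically realize inflations that broadcast those legs up to $k$ times.

Suppose every source is extendible on all legs but one. The exceptional legs may form a cycle, and then Sec. V shows that those inflations need not force classicality. Some nonclassicality does survive: two states that are 2-extendible in opposite directions can jointly violate the CHSH inequality [13]. We show that it vanishes as $k$ grows.

**Theorem 3.** *Let $G$ have finite outcomes and parentless sources, with at most $\Delta$ latent parents per party. Suppose $P$ has a finite-dimensional quantum model in which every source is $k$-extendible on all but at most one of its legs. Then some $P'\in\mathcal C(G)$ satisfies*

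$$\max_a|P(a)-P'(a)|\le c\,k^{-1/(2\Delta+2)},$$

*where $c$ depends only on $G$ and the outcome sets.*

Brandão and Harrow [21] proved dimension-independent de Finetti bounds for local measurements on one extendible state. Here the measurements also act on other entangled sources, so the approximation must remain valid in their presence. The following lemma, proved in Appendix A, provides this.

**Lemma 2.** *Let $m\geq1$, $n\ge2$ and $k\ge(n+1)m+n$. Suppose $\rho_{AB}$ is $k$-extendible on the legs that make up $B$. There is a state $\rho'_{AB}$, $n$-extendible on all its legs including $A$, such that*

$$\big|\operatorname{Tr}\big[((\rho-\rho')\otimes\sigma)(E\otimes E')\big]\big|\le6m^{-1/4}$$

*for every finite-dimensional state $\sigma_{A'B'}$ and all contractions $E$ on $AA'$ and $E'$ on $BB'$.*

*Proof of Theorem 3.* Let $\xi$ be the largest number of settings of a party. Enlarging $c$, we may assume $k\ge6\xi$. Put

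$$t=\big\lfloor(k/6\xi)^{1/(\Delta+1)}\big\rfloor,\qquad m=t^2,\qquad n=2\xi t^{\Delta-1}.$$

Then $(n+1)m+n\le3nm\le k$.

Replace the sources one at a time using Lemma 2. At each replacement, $A$ is the exceptional leg, $E$ is the effect of the party receiving it, $E'$ is the product of the other parties' effects, and $\sigma$ is the product of the other sources. The resulting distribution $\widetilde P$ satisfies $\|P-\widetilde P\|_\infty\le6|S|t^{-1/2}$.

Now prepare $t$ independent copies of each extended source. Run one copy of each party for every setting and every choice of parents. This uses at most $\xi t^{\Delta-1}\le n$ copies of any leg.

The recorded outcomes define deterministic response functions of $\lambda\in[t]^S$. With $\lambda$ uniform, they give a random classical distribution $\widehat P$ of mean $\widetilde P$. Tuples differing in every coordinate contribute independent terms. As in Eq. (4), $\mathbb E\|\widehat P-\widetilde P\|_2^2\le|\mathcal O||S|/t$. Some realization is therefore within $(6|S|+\sqrt{|\mathcal O||S|})\,t^{-1/2}$ of $P$ in every entry. ∎

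For example, if $\rho_1$ and $\rho_2$ are bipartite and $k$-extendible in opposite directions, the CHSH value of $\rho_1\otimes\rho_2$ is at most $2+O(k^{-1/6})$. The constant is absolute, so the same bound holds for any number of copies of the two states.

## VII. CONCLUSIONS

The power of a broadcasting pattern is governed by its ownership digraph. Correlations between its strongly connected components are forced to be classical. In a correlation scenario, the pattern misses some nonclassical distribution exactly when a strongly connected set has no dominating member. In the Triangle scenario, reversing the broadcast direction of one source turns the incomplete Spiral pattern into a complete one.

Several questions remain open. Theorem 1 gives no bound on the size of the inflation needed for a given accuracy. Theorem 2 concerns all outcome cardinalities at once, so an incomplete pattern might still suffice for small alphabets. We have not obtained a necessary and sufficient criterion when observed variables have children. The optimal exponent in Theorem 3 is also unknown.

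## Appendix A: Making the Last Leg Extendible

We prove Lemma 2.

**Weighted norms.** For a state $\tau$ and operators $y,z$, define

$$\langle y,z\rangle_\tau=\operatorname{Tr}\big(\tau^{1/2}y^\dagger\tau^{1/2}z\big),\qquad c_\tau(y)=\operatorname{Tr}(\tau y^\dagger y),\qquad r_\tau(y)=\operatorname{Tr}(\tau yy^\dagger).$$

In an eigenbasis of $\tau$, with eigenvalues $p_i$, the forms $\|y\|_\tau^2$, $c_\tau(y)$ and $r_\tau(y)$ weight $|y_{ij}|^2$ by $\sqrt{p_ip_j}$, $p_j$ and $p_i$, respectively. In particular, $\|y^\dagger\|_\tau=\|y\|_\tau$ and

$$\|y\|^2_\tau\le\tfrac12\big(c_\tau(y)+r_\tau(y)\big)\le\|y\|_\infty^2.\tag{A1}$$

We use the interpolation inequality for the geometric mean of positive semidefinite forms [22, 23]. If a linear map $\Theta$ satisfies $c_{\tau'}(\Theta y)\le\alpha\, c_\tau(y)$ and $r_{\tau'}(\Theta y)\le\beta\, r_\tau(y)$ for all $y$, then

$$\|\Theta y\|_{\tau'}^2\le\sqrt{\alpha\beta}\,\|y\|_\tau^2.\tag{A2}$$

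Taking $\Theta y=y\otimes1$ shows that extending the state to a larger system cannot increase the norm. Moreover, for any state $\sigma_{AB}$,

$$|\operatorname{Tr}\sigma(f\otimes y)|\le\|f\|_{\sigma_A}\|y\|_{\sigma_B}.\tag{A3}$$

For pure $\sigma$, this is Cauchy–Schwarz in a Schmidt basis. In general, add a purifying system to $B$ and use the monotonicity just noted.

After removing null vectors, the Hilbert space defined by a product state is the tensor product of those defined by its factors. Norms of bilinear forms on Hilbert spaces multiply under tensor products, as in the tensorization of maximal correlation [24]. By Eqs. (A1) and (A3), it therefore suffices to construct $\rho'$ with

$$|\operatorname{Tr}(\rho-\rho')(f\otimes y)|\le6m^{-1/4}\,\|f\|_{\rho_A}\|y\|_{\rho_B}\quad\text{for all }f,y.\tag{A4}$$

**Construction.** In the given extension, let the **share** $B_j$ consist of the $j$th copies of all legs of $B$. Choose disjoint sets of shares $I_0,I_1,\dots,I_{n+1}$, with $|I_0|=n$ and all others of size $m$. Put $I=I_1$ and $J=I_0\cup\dots\cup I_n$. Write $\tau_U$ for the marginal on a set $U$ of shares, and $\langle\cdot,\cdot\rangle_U$ for its form. Transposes refer to a product basis that is the same on all copies of each leg.

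Let $\Pi$ project onto the support of $\tau_I$. With inverses taken on this support, define

$$\Phi(f)=\tau_I^{-1/2}\operatorname{Tr}_A\big[(f\otimes1)\rho_{AB_I}\big]\,\tau_I^{-1/2}+\operatorname{Tr}(\rho_Af)(1-\Pi).$$

This is a version of the transpose channel [25]. The map $f\mapsto\Phi(f)^{\mathsf T}$ is unital and completely positive. Indeed, a pure state with coefficient matrix $\Psi$ contributes $\Psi^\dagger f\Psi$ to the transposed partial trace. Let $\Lambda$ be the channel dual to this map.

Consider the purification $|\psi\rangle=\sum_i|i\rangle\otimes\tau_J^{1/2}|i\rangle$. Its first factor is a mirror copy of $B_J$, and

$$\langle\psi|z^{\mathsf T}\otimes y|\psi\rangle=\operatorname{Tr}\big(\tau_J^{1/2}z\,\tau_J^{1/2}y\big).$$

Apply $\Lambda$ to the mirror of each of $I_1,\dots,I_n$, obtaining $n$ copies of $A$. Keep these and the shares in $I_0$, and discard everything else.

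Any permutation preserving $\tau_J$ preserves $|\psi\rangle$ when applied to both factors. The state we have kept is thus invariant under permuting the copies of $A$, and under permuting the copies of any one leg of $B$. Let $\rho'$ be its marginal on the first copies. It is $n$-extendible on all legs.

**Splitting the error.** Let $y^{(j)}$ denote $y$ acting on share $j$, and put $\bar y_i=\frac1m\sum_{j\in I_i}y^{(j)}$. Norms and forms without subscripts refer to $\rho_B$.

Set $g=\Phi(f)^\dagger$. For every operator $z$ on $B_I$, we have $\langle g,z\rangle_I=\operatorname{Tr}\rho_{AB_I}(f\otimes z)$. Monotonicity and Eq. (A3) give $\|g\|_J\le\|g\|_I\le\|f\|_{\rho_A}$. Permutation symmetry gives

$$\operatorname{Tr}(\rho-\rho')(f\otimes y)=\big[\langle g,\bar y_1\rangle_I-\langle g,\bar y_1\rangle_J\big]+\langle g,\bar y_1-\bar y_2\rangle_J.\tag{A5}$$

For distinct $j,j'\in J$, symmetry also gives

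$$\|\bar y_1-\bar y_2\|_J^2=\tfrac1m\|y^{(j)}-y^{(j')}\|_J^2\le\tfrac4m\|y\|^2.\tag{A6}$$

By monotonicity, the form $\langle\cdot,\cdot\rangle_I-\langle\cdot,\cdot\rangle_J$ is positive semidefinite on operators on $B_I$. By Cauchy–Schwarz, the bracket in Eq. (A5) has modulus at most $\|f\|_{\rho_A}\,\delta(y)$, where

$$\delta(y)^2=\|\bar y_1\|_I^2-\|\bar y_1\|_J^2$$

defines a seminorm.

**Bounding the seminorm.** Let $\kappa(y)$ be the expectation of $y^{(j)\dagger}y^{(j')}$ for $j\ne j'$. It is real by symmetry. Cauchy–Schwarz gives $|\kappa(y)|\le c(y)$, and Eq. (A3) gives $|\kappa(y)|\le\|y\|^2$. Expanding the averages,

$$c_{\tau_I}(\bar y_1)=\frac{c(y)}m+\Big(1-\frac1m\Big)\kappa(y),\qquad r_{\tau_I}(\bar y_1)=\frac{r(y)}m+\Big(1-\frac1m\Big)\kappa(y).\tag{A7}$$

Apply Eq. (A3) to $\bar y_1^\dagger$ on $B_J$ and $\bar y_{n+1}$ on $B_{I_{n+1}}$. This gives

$$\kappa(y)\le\|\bar y_1\|_J\|\bar y_1\|_I\le\tfrac12\big(\|\bar y_1\|_J^2+\|\bar y_1\|_I^2\big).$$

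Together with Eqs. (A1) and (A7), it follows that

$$\delta(y)^2\le2\big(\|\bar y_1\|_I^2-\kappa(y)\big)\le\frac{c(y)+r(y)-2\kappa(y)}m.\tag{A8}$$

In an eigenbasis of $\rho_B$, split $y=y_++y_-+y_0$. Here $y_+$ retains the entries $y_{ij}$ with $p_i>mp_j$, and $y_-$ retains those with $p_j>mp_i$. The three parts are orthogonal for all three forms.

For $y_0$, both $c(y_0)$ and $r(y_0)$ are at most $\sqrt m\,\|y_0\|^2$. Equation (A8) gives $\delta(y_0)^2\le4m^{-1/2}\|y_0\|^2$.

For $y_+$, we have $c(y_+)\le r(y_+)/m$. Let $\Theta y$ be the average of $y_+$ over the shares in $I$. Equation (A7) and $|\kappa|\le c$ give

$$c_{\tau_I}(\Theta y)\le c(y),\qquad r_{\tau_I}(\Theta y)\le\tfrac2m\,r(y).$$

By Eq. (A2), $\delta(y_+)^2\le\|\Theta y_+\|_I^2\le\sqrt{2/m}\,\|y_+\|^2$. Taking adjoints gives the same bound for $y_-$.

Consequently,

$$\delta(y)\le2m^{-1/4}\big(\|y_+\|+\|y_-\|+\|y_0\|\big)\le2\sqrt3\,m^{-1/4}\|y\|.$$

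Substituting this and Eq. (A6) into Eq. (A5) proves Eq. (A4), since $2\sqrt3+2<6$. ∎
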